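\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{teo}{\sc Theorem}[section]
\newtheorem{lem}[teo]{\sc Lemma}
\newtheorem{prop}[teo]{\sc Proposition}
\newtheorem{cor}[teo]{\sc Corollary}
\newtheorem{defi}[teo]{\sc Definition}
\newtheorem{obs}[teo]{\sc Remark}

\newcommand{\Ra}{\mathbb{R}}
\newcommand{\PC}{\mathcal{PC}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\M}{\mathsf{M}}

\begin{document}

\begin{center}
{\large\bf The minimal time for exact controllability of the Lazer--McKenna suspension bridge by one bending moment}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize
\noindent{\bf Abstract.} We study the hinged bridge $w''+cw'+dw_{xxxx}+kw^+=p$ when the only control is a square integrable bending moment at one end. For $k=0$ this system is exactly controllable in any time. For every $k>0$ we identify a time $T^*\in(0,\infty]$ such that the bridge is globally exactly controllable in $H^1_0\times H^{-1}$ if $T>T^*$, and is not even approximately controllable if $T\le T^*$. If $c^2<4d\beta^4$, where $\beta\approx3.927$ solves $\tan\beta=\tanh\beta$, then $T^*<\pi/\sqrt{d\beta^4-c^2/4}$, and this bound is the limit of $T^*$ as $k\to\infty$. As $k\to0$, $T^*$ has order $1/\log(1/k)$. Exact controllability persists under impulses and delayed forces of sufficiently small linear growth, and under nonlocal conditions with sufficiently small Lipschitz constant. The dichotomy also holds for hinged plates on smooth bounded domains of any dimension, with the moment acting on the whole boundary. The proof uses wave packets arranged along a Besicovitch set, which the slackening cables convert into an arbitrary distributed load of one sign.\\[3pt]
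{\bf Keywords.} Lazer--McKenna model, boundary controllability, minimal time, jumping nonlinearity, Besicovitch set, impulses, delays, nonlocal conditions.\\[3pt]
{\bf AMS (MOS) subject classification:} Primary 93B05; Secondary 93C20, 74K10, 34K35.}

\section{Introduction}

The cables of a suspension bridge pull on the deck when they are stretched and exert no force when they are slack. Lazer and McKenna \cite{LM} described this by the equation
\begin{equation}\label{LM}
w''+cw'+dw_{xxxx}+kw^+=p(t,x),\qquad 0<x<1,
\end{equation}
with hinged ends, where $d,k>0$, $c\ge0$ and $w^+=\max(w,0)$. Leiva \cite{Le} gave conditions for the exact controllability of \eqref{LM} by a force distributed over the whole deck. For the same kind of control, Zouhair and Leiva \cite{ZL} added impulses, delays and nonlocal conditions. Their exact controllability theorem assumes that the nonlinear terms, $kw^+$ among them, have small Lipschitz constants. The question behind both papers is whether the controllability of the linear beam survives the cables and the other disturbances.

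We address this question for a single scalar control, the bending moment at one support, and for cables of any stiffness. With $z=(w,w')$, the system is
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
w''+cw'+d\Delta^2w+kw^+=p+f(z) & \text{in }(0,T)\times\Omega,\ t\ne t_i,\\[1mm]
w=0,\quad \Delta w=u\,1_{\Gamma_0} & \text{on }(0,T)\times\partial\Omega,\\[1mm]
z(s)+\G(z)(s)=\rho(s), & s\in[-r,0],\\[1mm]
w'(t_i^+)=w'(t_i^-)+I_i(z), & i=1,\dots,m.
\end{array}\right.
\end{equation}
Here $0<t_1<\dots<t_m<T$, and $f$, $\G$, $I_i$ may depend on the whole trajectory. We treat two cases together:
\begin{itemize}
\item[(B)] the bridge: $\Omega=(0,1)$ and $\Gamma_0=\{1\}$;
\item[(P)] the plate: $\Omega\subset\Ra^N$, $N\ge1$, is a bounded $C^\infty$ domain and $\Gamma_0=\partial\Omega$.
\end{itemize}
Controls belong to $L^2((0,T)\times\Gamma_0)$ and states to $H^1_0(\Omega)\times H^{-1}(\Omega)$.

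The linear equation is exactly controllable in these spaces in any time \cite{Ko,Leb,TW}. For globally Lipschitz nonlinearities, Lasiecka and Triggiani \cite{LT} obtained global exact controllability by acting on both the displacement and the moment. Zhang \cite{Zh} allowed some superlinear growth by means of Carleman estimates. Recently, Loyola \cite{Lo} proved semiglobal controllability for analytic, asymptotically defocusing nonlinearities, with an interior control and a time depending on the size of the data. All these proofs need unique continuation for a linear plate with a potential. When the moment is the only control, the property required concerns three boundary conditions for a fourth order equation, and we shall see that it is false for time dependent potentials. Moreover, $w^+$ has no linearization at rest.

We define $T^*\in(0,\infty]$ as the longest lifetime of a nonnegative solution of the adjoint equation, with a potential between $0$ and $k$, that is invisible from $\Gamma_0$. Our results are the following.
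\begin{enumerate}
\item If $T>T^*$, then \eqref{sys} is globally exactly controllable, provided that $f$ and $I_i$ are continuous, $L^2$-valued and of sufficiently small linear growth, and that $\G$ has a sufficiently small Lipschitz constant (Theorem \ref{main}). There is no restriction on $k$ or on the size of the data.
\item If $T\le T^*$ and $f$, $I_i$, $\G$ are bounded, then \eqref{sys} is not approximately controllable (Theorem \ref{neg}). In particular, when $f$, $I_i$, $\G$ vanish, exact controllability, approximate controllability and $T>T^*$ are equivalent.
\item In case (B), let $\beta$ be the first positive root of $\tan\beta=\tanh\beta$. If $c^2<4d\beta^4$, then
\[
0<T^*<T_\infty:=\frac{\pi}{\sqrt{d\beta^4-c^2/4}},\qquad \lim_{k\to\infty}T^*=T_\infty .
\]
Thus the shortest time that works for all cables is half the fundamental period of the beam with the actuated end \emph{clamped}. For any $c$, the time $T^*$ is comparable to $1/\log(1/k)$ when $k$ is small (Theorem \ref{time}).
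\end{enumerate}
To our knowledge, neither global controllability by the moment alone for arbitrary $k$ nor the existence of a waiting time was known. Positive minimal times do occur for bilinear Schr\"odinger equations \cite{BCT,BM}, and for heat equations under positivity constraints \cite{PZ}. Here the control is additive and unconstrained, and the threshold is characterized exactly.

The proof has several antecedents. Criteria involving adjoint solutions with a sign are known in finite dimension, for convex processes \cite{AFO} and for piecewise linear systems \cite{CHS}. Large auxiliary motions are made to act through a nonlinearity in the theory of dither \cite{ZS}, in the return method \cite{Co} and in \cite{AS}. Wave packets with random signs on a Besicovitch configuration come from Fefferman's work on the ball multiplier \cite{Fe}. Our main new step is Proposition \ref{rect}: such packets can be emitted and absorbed by the boundary moment, and their positive parts imitate any nonnegative load. This makes the control problem convex.

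\section{Preliminaries and abstract formulation of the problem}

We choose the unit of time so that $d=1$. This replaces $(T,c,k)$ by $(\sqrt d\,T,c/\sqrt d,k/d)$. Since $w^+$ is positively homogeneous, the substitution $v=e^{ct/2}w$ turns \eqref{sys} into
\begin{equation}\label{S}
\left\{\begin{array}{l}
Pv+kv^+=p+f(z),\qquad v|_{\partial\Omega}=0,\quad \Delta v|_{\partial\Omega}=u\,1_{\Gamma_0},\\[1mm]
z|_{[-r,0]}+\G(z)=\rho,\qquad v'(t_i^+)=v'(t_i^-)+I_i(z),
\end{array}\right.
\end{equation}
where the transformed data keep their names, $z=z_v:=(v,v')$, and
\[
P=\partial_t^2+\Delta^2-\gamma,\qquad \gamma=c^2/4 .
\]
From now on $\gamma$ may be any real number. We put $Q=(0,T)\times\Omega$ and
\[
Z=H^1_0(\Omega)\times H^{-1}(\Omega),\quad U=L^2((0,T)\times\Gamma_0),\quad H=L^2(Q),\quad Y=L^1(0,T;L^2(\Omega)).
\]
Let $\PC$ and $\PC_r$ be the Banach spaces of $Z$-valued functions on $[-r,T]$ and $[-r,0]$, respectively, that have one-sided limits everywhere, with the supremum norm. We assume that $p\in H$, $\rho\in\PC_r$ and
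\[
f:\PC\to H,\qquad I=(I_1,\dots,I_m):\PC\to L^2(\Omega)^m,\qquad \G:\PC\to\PC_r .
\]

Let $\phi_n$ be an orthonormal basis of Dirichlet eigenfunctions, $-\Delta\phi_n=\mu_n\phi_n$, with $\phi_1>0$. A \emph{solution of $Pv=F$ with moment $u$} is a function with $z_v\in C([0,T];Z)$ whose coefficients satisfy
\[
v_n''+(\mu_n^2-\gamma)v_n=F_n+\int_{\Gamma_0}u\,\partial_\nu\phi_n .
\]
We call it \emph{hinged} if $u=0$, and \emph{free} if also $F=0$. A solution of \eqref{S} is an element $z\in\PC$ which satisfies the equation in this sense between the impulses, has continuous displacement on $[0,T]$, and fulfils the last line of \eqref{S}.

\begin{teo}\label{lin} {\rm(See \cite{Ko,Leb}, \cite[\S7.5]{TW}, \cite[Theorem 1.2]{Li}.)}
For every $T>0$, the free solutions satisfy
\[
C^{-1}\|\partial_\nu\varphi\|_U\le\|z_\varphi(0)\|_Z\le C_T\|\partial_\nu\varphi\|_U .
\]
In case (B), one can take $C_T\le Ce^{C/T}$ for $T\le1$, with $C$ independent of $T$.
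\end{teo}

The references give this for $\gamma=0$, the last one being applied to the frequencies $\pm n^2\pi^2$. For other $\gamma$, use the transformation operator \cite[\S1.2]{Ma}: for each $q\in\Ra$ there is a continuous kernel $K_q$ such that $y\mapsto y(t)+\int_{-t}^tK_q(t,s)y(s)\,ds$ sends each solution of $y''+\mu y=0$, for any $\mu$, to the solution of $y''+(\mu-q)y=0$ with the same Cauchy data at $0$. These operators are bounded on $L^2(-T/2,T/2;L^2(\Gamma_0))$, uniformly for bounded $T$. Taking $q=\pm\gamma$ transfers all the estimates.

We recall the standard consequences of Theorem \ref{lin}, which follow by duality and Duhamel's formula. The linear problem is well posed for $(z_v(0),F,u)\in Z\times Y\times U$. If $\psi$ is a hinged solution of $P\psi=h$, then $\partial_\nu\psi\in U$ depends boundedly on $(z_\psi(0),h)\in Z\times Y$. Writing $[z_v,z_\psi]=\langle v',\psi\rangle-\langle\psi',v\rangle$, we have Green's formula
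\begin{equation}\label{green}
[z_v,z_\psi]\Big|_{t=0}^{t=T}=\int_Q(F\psi-hv)+\langle u,\partial_\nu\psi\rangle_U .
\end{equation}
The space $\mathcal O=\{\partial_\nu\varphi:\varphi\text{ free}\}$ is closed in $U$. Given a history $\rho$, a load $F\in Y$, velocity jumps $j\in L^2(\Omega)^m$ and a target $z^*\in Z$, exactly one $u\in\mathcal O$ steers the linear system from $\rho(0)$ to $z^*$. We denote the resulting trajectory, extended by $\rho$ to $[-r,0]$, by
\[
\Lc(\rho,F,j,z^*)\in\PC .
\]
The operator $\Lc$ is linear and bounded. Let $J:\PC\to H$ assign to a trajectory its displacement on $Q$, and set
\[
\K F=J\Lc(0,F,0,0).
\]

\begin{defi}
A \emph{loop} is a solution of $P\eta=0$, with some moment $u\in U$, such that $z_\eta(0)=z_\eta(T)=0$. We extend $z_\eta$ by zero to $[-r,0]$.
\end{defi}

By \eqref{green}, the moments of loops are exactly the elements of $\mathcal O^\perp$.

\begin{lem}\label{prel}
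{\rm(a)} The operator $\K:Y\to H$ is compact. So is $(F,j)\mapsto\Lc(0,F,j,0)$, from $H\times L^2(\Omega)^m$ to $\PC$.

{\rm(b)} For each $h\in H$ there is a hinged solution $\psi_h$ of $P\psi_h=h$ such that
\begin{equation}\label{adj}
\langle h,\K F\rangle_H=\int_QF\psi_h\qquad(F\in Y).
\end{equation}
If $h$ is orthogonal to all loops, then $\partial_\nu\psi_h=0$ on $(0,T)\times\Gamma_0$.
\end{lem}

\begin{proof}
(a) The operator $\K$ is bounded into $C([0,T];H^1_0)\cap C^1([0,T];H^{-1})$, which embeds compactly in $C([0,T];L^2)$. Now let $(F,j)$ range over a bounded set of $H\times L^2(\Omega)^m$. The hinged solutions starting from rest have states bounded in $(H^2\cap H^1_0)\times L^2$. Between the impulses, these states are equicontinuous in $L^2\times(H^2\cap H^1_0)'$. By the Arzel\`a--Ascoli theorem they form a relatively compact subset of $\PC$. The steering control is a bounded linear function of their final value, which proves the second claim.

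(b) Take any hinged solution of $P\psi=h$, and add a free solution so that $\partial_\nu\psi_h\in\mathcal O^\perp$. Then \eqref{green} gives \eqref{adj}. For a loop $\eta$ with moment $u$, it gives $\langle h,\eta\rangle_H=\langle u,\partial_\nu\psi_h\rangle_U$. The choice $u=\partial_\nu\psi_h$ proves the last assertion.
\end{proof}

\section{Lack of approximate controllability}

In this section we define the minimal time and show that no control can beat it.

\begin{defi}
System \eqref{S} is \emph{exactly} (respectively, \emph{approximately}) \emph{controllable} on $[0,T]$ if, for every $\rho\in\PC_r$, the final states $z(T)$ of its solutions, with $u\in U$, fill $Z$ (respectively, are dense in $Z$).
\end{defi}

When $f$, $I$, $\G$ vanish, each $\rho$ and $u$ determine exactly one solution, because $v\mapsto v^+$ is Lipschitz on $L^2(\Omega)$. Uniqueness is neither assumed nor claimed for general perturbations.

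\begin{defi}
A \emph{barrier} on $[0,T]$ is a nonzero hinged solution of $P\psi+a\psi=0$, for some measurable function $a$ with $0\le a\le k$, such that
\[
\psi\ge0\ \text{ in }Q,\qquad \partial_\nu\psi=0\ \text{ on }(0,T)\times\Gamma_0 .
\]
We denote by $T^*=T^*(\gamma,k)$ the supremum of the times $T$ for which a barrier exists.
\end{defi}

By Gronwall's lemma, the state of a barrier never vanishes. Hence a barrier restricts to a barrier on any shorter interval. Comparing it with the free solution that has the same initial state, we get from Theorem \ref{lin}
\begin{equation}\label{bar}
\|z_\psi(0)\|_Z\le CC_T\,k\,\|\psi\|_Y\le C'C_T\,k\,\|z_\psi(0)\|_Z,
\end{equation}
where $C$ and $C'$ are uniform for bounded $T$ and $k$.

\begin{teo}\label{Tstar}
Let $k>0$. Then $T^*>0$, and a barrier on $[0,T]$ exists if and only if $T\le T^*$. The time $T^*$ is nondecreasing in $k$ and tends to $0$ as $k\to0$. If $\gamma<\mu_1^2$, then $T^*<\pi/\sqrt{\mu_1^2-\gamma}$.
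\end{teo}

\begin{proof}
Monotonicity is clear, and the limit as $k\to0$ follows from \eqref{bar}.

\emph{Positivity.} Let $\varrho$ be the distance to $\partial\Omega$. Near the boundary, for smooth $b$ and $j\ge4$,
\[
\Delta^2(b\varrho^j)-j(j-1)(j-2)(j-3)\,b\varrho^{j-4}\in\varrho^{j-3}C^\infty .
\]
So we can choose smooth functions $b_4,\dots,b_{10}$ successively in such a way that $\Psi=\varrho^3+\sum_{j=4}^{10}b_j\varrho^j$ satisfies $\Delta^2\Psi\in\varrho^7C^\infty$. Extend $\Psi$ from a thin collar to a smooth function that is positive in $\Omega$, and put $L=\Delta^2-\gamma+k/2$. Then $L\Psi/\Psi$ and $L^2\Psi/\Psi$ are smooth on $\overline\Omega$. The function $\psi=\Psi-\frac12t^2L\Psi$ vanishes on $\partial\Omega$ together with its first and second derivatives, and
\[
(P+k/2)\psi=-\tfrac12t^2L^2\Psi .
\]
For small $t$ we have $\psi\ge\Psi/2$ and $|(P+k/2)\psi|\le\frac k2\psi$. Thus $\psi$ is a barrier.

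\emph{A finite supremum is attained.} Let $\psi_n$ be barriers on $[0,T_n]$ with potentials $a_n$, where $T_n\uparrow T^*<\infty$ and $\|z_{\psi_n}(0)\|_Z=1$. Continue them to $[0,T^*]$ as hinged solutions with $a_n=0$ after $T_n$. Along a subsequence, the initial states converge weakly, $a_n\to a$ weakly-$*$ in $L^\infty$, and $\psi_n\to\psi$ in $C([0,T^*];L^2)$. Then $a_n\psi_n\to a\psi$ weakly in $L^2$. So $\psi$ is a nonnegative hinged solution of $P\psi+a\psi=0$, with zero normal derivative on $\Gamma_0$. It is nonzero by the first inequality of \eqref{bar} on $[0,T_1]$.

\emph{Upper bound.} Suppose that $\Lambda>\gamma$ and that a smooth function $\Phi$ satisfies
\begin{equation}\label{Phi}
\Phi>0,\ \ \Delta^2\Phi=\Lambda\Phi\ \text{ in }\Omega,\qquad \Phi=0\text{ on }\partial\Omega,\qquad \Delta\Phi=0\text{ on }\partial\Omega\setminus\Gamma_0 .
\end{equation}
Put $\omega=\sqrt{\Lambda-\gamma}$ and $T=\pi/\omega$. Then $v=\sin(\omega t)\Phi$ solves $Pv=0$ with some moment. If $\psi$ were a barrier on $[0,T]$, formula \eqref{green} would give
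\[
-\omega\int_\Omega\Phi\,(\psi(0)+\psi(T))=\int_Qa\psi v .
\]
The signs force $a\psi=0$. Then $\psi$ is free, and it vanishes by Theorem \ref{lin}. Hence $T^*<\pi/\sqrt{\Lambda-\gamma}$. It remains to take $\Phi=\phi_1$.
\end{proof}

\begin{teo}\label{neg}
Let $k>0$ and $T\le T^*$, and assume that $f$, $I$, $\G$ have bounded ranges. Then, for each $\rho$, the final states of \eqref{S} lie in a closed half-space of $Z$. In particular, \eqref{S} is not approximately controllable on $[0,T]$.
\end{teo}

\begin{proof}
Let $\psi$ be a barrier. Applying \eqref{green} between the impulses, we obtain
\begin{equation}\label{drift}
[z,z_\psi]\Big|_{t=0}^{t=T}=\int_Q\big(av-kv^++p+f(z)\big)\psi+\sum_{i=1}^m\langle I_i(z),\psi(t_i)\rangle .
\end{equation}
Since $av\le kv^+$ and $\psi\ge0$, the number $[z(T),z_\psi(T)]$ has an upper bound independent of $u$. The functional $[\,\cdot\,,z_\psi(T)]$ is continuous and nonzero on $Z$.
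\end{proof}

\begin{obs}
If $T\le T^*$ and $p$, $f$, $I$, $\G$ vanish, then by \eqref{drift} no state with $[z(0),z_\psi(0)]<0$ can be brought to rest at time $T$. This includes arbitrarily small smooth states.
\end{obs}

\section{Exact controllability}

We now show that barriers are the only obstruction. For $\varepsilon>0$ we consider the following hypothesis.
\begin{itemize}
\item[$(\mathcal H_\varepsilon)$] The maps $f$ and $I$ are continuous, $\|f(z)\|+\|I(z)\|\le\varepsilon\|z\|_{\PC}+C$ for some constant $C$, and $\G$ is Lipschitz with constant $\varepsilon$.
\end{itemize}
Passing from \eqref{sys} to \eqref{S} only multiplies $\varepsilon$ by a constant. The conditions on $f$ and $I$ hold for every $\varepsilon$ if $f=f_0(w(t,x),w(t-r,x))$ and $I_i=I_{i,0}(w(t_i,x))$, where $f_0$ and $I_{i,0}$ are continuous functions of sublinear growth.

\begin{teo}\label{main}
In case (B) or (P), let $k>0$ and $T>T^*$. There is $\varepsilon>0$, independent of $p$, $f$, $I$, $\G$, such that under $(\mathcal H_\varepsilon)$ system \eqref{S} is exactly controllable on $[0,T]$.
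\end{teo}

We first construct loops that cross the domain along a prescribed line of the $(t,x_1)$ plane. Write $x=(x_1,x')$. A complex loop is a function whose real and imaginary parts are loops.

\begin{lem}\label{packet}
In case (P), let $t_0\in(0,T)$ and $b>0$. Let $\chi$ and $\alpha$ be functions on $\Ra$ and $\Ra^{N-1}$ with Fourier transforms in $C_c^\infty$ ($\alpha=1$ if $N=1$). There are complex loops $\zeta_\lambda$ such that, with $s=\lambda(t-t_0)$,
\[
\Big\|\zeta_\lambda-\lambda\,e^{i\lambda\left(\frac{s}{4b^2}-\frac{x_1}{2b}\right)}\chi(s-bx_1)\,\alpha(x')\Big\|_Y\longrightarrow0\qquad(\lambda\to\infty).
\]
In particular, $\zeta_\lambda$ is bounded in $Y$ and tends to $0$ in measure on $Q$.
\end{lem}

\begin{proof}
Write $\chi(s)\alpha(x')=\int e^{i\sigma s+i\xi\cdot x'}A(\sigma,\xi)\,d\sigma\,d\xi$ with $A\in C_c^\infty$. For large $\lambda$, define on the support of $A$
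\[
\omega=\frac{\lambda^2}{4b^2}+\lambda\sigma,\qquad \kappa=(\omega^2+\gamma)^{1/4},\qquad \kappa_1=(\kappa^2-|\xi|^2)^{1/2}.
\]
All estimates below are uniform on this support. Both $\kappa$ and $\kappa_1$ equal $\lambda/(2b)+b\sigma+O(1/\lambda)$, and every $\sigma$-derivative of the remainder is $O(1/\lambda)$.

Let $E_0=e^{-i\kappa_1x_1+i\xi\cdot x'}$, so that $\Delta E_0=-\kappa^2E_0$. Let $E_1$ solve $\Delta E_1=\kappa^2E_1$ in $\Omega$, with $E_1=E_0$ on $\partial\Omega$. Then
\[
v_\lambda=\lambda\int e^{i\omega(t-t_0)}(E_0-E_1)A\,d\sigma\,d\xi
=\lambda e^{i\lambda s/(4b^2)}\int e^{i\sigma s}(E_0-E_1)A\,d\sigma\,d\xi
\]
is smooth, vanishes on $\partial\Omega$, and solves $Pv_\lambda=0$ with moment $\Delta v_\lambda|_{\partial\Omega}$.

To estimate $E_1$, let $\mathcal E_\kappa$ solve $\Delta\mathcal E_\kappa=\kappa^2\mathcal E_\kappa$ with boundary value $1$. Then $0\le\mathcal E_\kappa\le1$, and $\mathcal E_\kappa=\kappa^{-2}\Delta\mathcal E_\kappa\to0$ in distributions. Hence $\mathcal E_\kappa\to0$ in $L^2(\Omega)$. The derivatives $\partial_\sigma^jE_0$ are bounded, and $\partial_\sigma^j\kappa^2=O(\lambda)$ for $j\ge1$. Differentiating the equation of $E_1$ and using the maximum principle, we get by induction
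\[
|\partial_\sigma^jE_1|\le C_j(\mathcal E_\kappa+\lambda^{-1}),\qquad j\ge0 .
\]
Therefore $E_0-E_1-e^{-i(\lambda/(2b)+b\sigma)x_1+i\xi\cdot x'}$ tends to $0$ in $L^2(\Omega)$, as does each of its $\sigma$-derivatives. After two integrations by parts in $\sigma$, the difference between $v_\lambda$ and the packet in the statement has $L^2(\Omega)$ norm at most $o(1)\lambda(1+s^2)^{-1}$. So this difference tends to $0$ in $Y$.

Finally, $\Delta(E_0-E_1)=-\kappa^2(E_0+E_1)$ gives $\|\partial_\sigma^j(E_0-E_1)\|_{H^1_0}=O(\lambda^2)$. At $t=0$ and $t=T$, the number $|s|$ is a positive multiple of $\lambda$. Four integrations by parts then show that $\|z_{v_\lambda}\|_Z=O(\lambda^{-1})$ at these two times. We subtract from $v_\lambda$ a controlled solution with the same end states and with norm $O(\lambda^{-1})$ in $C([0,T];Z)$. The result is $\zeta_\lambda$.
\end{proof}

The $L^1$ mass of one packet is spread evenly in $x_1$. To localize it, we use many packets which are disjoint near one value of $x_1$ and overlap heavily elsewhere. The next lemma is a variant of the classical dyadic construction of Besicovitch sets; compare \cite{Ke}.

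\begin{lem}\label{kak}
Let $0<2\delta<D$. There are $l>0$ and finitely many affine functions $\ell_\iota$ with positive slopes such that the intervals $\mathcal I_\iota(y)=[\ell_\iota(y),\ell_\iota(y)+l)$ have total length $1/2$, are disjoint for $0\le y\le\delta/2$, and have a union of measure at most $\delta^4$ for $2\delta\le|y|\le D$.
\end{lem}

\begin{proof}
Let $n$ be large and $l=2^{-n-1}$. For $0\le j\le n$ put $\sigma_j=(2j/n-1)/\delta$ and $c_j(y)=1-\sigma_jy$. For $\iota\in\{0,1\}^n$ define
\[
\ell_\iota(y)=\frac{2y}{\delta}+\sum_{j=1}^n\iota_j2^{-j}c_j(y).
\]
All slopes are at least $1/\delta$. If $0\le y\le\delta/2$, then $c_1\ge\dots\ge c_n\ge1/2$. When $\iota$ and $\iota'$ first differ at position $j$, we thus have
\[
|\ell_\iota(y)-\ell_{\iota'}(y)|\ge2^{-j}c_j-\sum_{i=j+1}^n2^{-i}c_i\ge2^{-n}c_j\ge l .
\]

If $2\delta\le|y|\le D$, choose $j$ with $|\sigma_j-1/y|\le1/(n\delta)$. Then $j\le3n/4+1$, and $|c_i(y)|\le3D(i-j)/(n\delta)$ for $i>j$. Once $\iota_1,\dots,\iota_j$ are fixed, $\ell_\iota(y)$ stays in an interval of length $\sum_{i>j}2^{-i}|c_i|\le6D\,2^{-j}/(n\delta)$. So the union has measure at most $6D/(n\delta)+2^{-n/4}$, which is less than $\delta^4$ for large $n$.
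\end{proof}

\begin{prop}\label{rect}
In case (B) or (P), let $T>0$ and $g\in H$, $g\ge0$. There are loops $\zeta_n$ such that $\zeta_n\to0$ in measure and $\K\zeta_n^+\to\K g$ in $H$.
\end{prop}

\begin{proof}
\emph{Step 1: duality.} Let $\mathcal S$ be the set of all limits in $H$ of sequences $\K\zeta_n^+$, where the $\zeta_n$ are loops tending to $0$ in measure. It is a closed cone. For real numbers $A,B$ we have
\begin{equation}\label{min}
0\le A^++B^+-(A+B)^+\le\min(|A|,|B|).
\end{equation}
Given two such sequences $\zeta_n$ and $\tilde\zeta_n$, dominated convergence lets us replace the second by a subsequence so that $\min(|\zeta_n|,|\tilde\zeta_n|)\to0$ in $H$. By \eqref{min}, $\mathcal S$ is therefore stable under addition, hence convex.

Let $h\in H$ satisfy $\langle h,\cdot\rangle_H\ge0$ on $\mathcal S$, and put $\psi=\psi_h$. By the Hahn--Banach theorem and \eqref{adj}, it suffices to prove that $\psi\ge0$. Since $\K:Y\to H$ is compact, we know that
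\begin{equation}\label{liminf}
\liminf_{n\to\infty}\int_Q\psi\,\zeta_n^+\ge0
\end{equation}
for every sequence of loops that is bounded in $Y$ and tends to $0$ in measure.

\emph{Step 2: random phases.} Fix $t_0$, $\alpha$ and finitely many pairs $(b_\iota,\chi_\iota)$ as in Lemma \ref{packet}. Let $\zeta_{\iota,\lambda}$, for large integers $\lambda$, be the corresponding complex loops. Let $\theta_\iota$ be independent uniformly distributed angles. For a complex vector $X=(X_\iota)$ set
\[
\M(X)=\mathbb E\Big(\operatorname{Re}\sum_\iota e^{i\theta_\iota}X_\iota\Big)^+
=\frac12\,\mathbb E\Big|\operatorname{Re}\sum_\iota e^{i\theta_\iota}X_\iota\Big| .
\]
This is a norm that depends only on the moduli $|X_\iota|$. It is bounded by the Euclidean norm, and it equals $1/\pi$ at the coordinate vectors. Put
\[
G(y)=\int_\Ra\M\big((\chi_\iota(s-b_\iota y))_\iota\big)\,ds .
\]

In case (P), apply \eqref{liminf} to $\operatorname{Re}\sum_\iota e^{i\theta_\iota}\zeta_{\iota,\lambda}$ for each choice of the angles. The integrals are uniformly bounded, so Fatou's lemma gives
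\[
\liminf_{\lambda\to\infty}\int_Q\psi\,\M\big((\zeta_{\iota,\lambda})_\iota\big)\ge0 .
\]
We replace the loops by their packets, change variables from $t$ to $s$, and use $\psi\in C([0,T];L^2)$. The result is
\begin{equation}\label{PsiG}
\int_\Ra\Psi(y)G(y)\,dy\ge0,
\end{equation}
where $\Psi(y)=\int\psi(t_0,y,x')|\alpha(x')|\,dx'$ and $\psi$ is extended by zero outside $\Omega$.

In case (B), apply Lemma \ref{packet} on the interval $(-1,1)$. Testing against $\sin n\pi x$ shows that $\zeta_{\iota,\lambda}(t,x)-\zeta_{\iota,\lambda}(t,-x)$ is a complex loop for the bridge. We also have $\psi\,\M(X-X')\le\psi\,\M(X)+|\psi|\,\M(X')$. So the same argument gives \eqref{PsiG}, now with $\Psi(y)=\psi(t_0,y)$ on $(0,1)$, $\Psi(y)=|\psi(t_0,-y)|$ on $(-1,0)$, and $\Psi=0$ elsewhere.

In both cases $\Psi$ is integrable, is supported in some interval $[-D/2,D/2]$, and does not depend on $(b_\iota,\chi_\iota)$. Changing the $\chi_\iota$ to $\tilde\chi_\iota$ changes $G$ by at most $\sum_\iota\|\chi_\iota-\tilde\chi_\iota\|_{L^1}$. By density, \eqref{PsiG} holds for all $\chi_\iota\in L^1(\Ra)$.

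\emph{Step 3: localization.} With the intervals of Lemma \ref{kak}, let
\[
G_\delta(y)=1_{[-D,D]}(y)\int_\Ra\M\big((1_{\mathcal I_\iota(y)}(s))_\iota\big)\,ds .
\]
For fixed $y_0$, the function $1_{\mathcal I_\iota(y-y_0)}(s)$ has the form $\chi_\iota(s-b_\iota y)$ with $b_\iota>0$. So \eqref{PsiG} yields
\[
\int_\Ra\Psi(y)G_\delta(y-y_0)\,dy\ge0\qquad(|y_0|\le D/2).
\]
On $[0,\delta/2]$ the intervals are disjoint, and $G_\delta=1/(2\pi)$. For $2\delta\le|y|\le D$, the Cauchy--Schwarz inequality gives
\[
G_\delta(y)\le\int_\Ra\Big(\sum_\iota1_{\mathcal I_\iota(y)}\Big)^{1/2}ds\le\Big|\bigcup_\iota\mathcal I_\iota(y)\Big|^{1/2}\le\delta^2 .
\]
Hence $G_\delta/\!\int G_\delta$ is an approximate identity as $\delta\to0$, and $\Psi\ge0$ almost everywhere. If $N=1$, this says that $\psi(t_0)\ge0$. If $N>1$, the admissible $\alpha$ are dense in $L^2(\Ra^{N-1})$. So $\psi(t_0)$ has a nonnegative integral over every box, and again $\psi(t_0)\ge0$. Since $t_0\in(0,T)$ was arbitrary, the proof is complete.
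\end{proof}

Proposition \ref{rect} allows us to replace the cable force $kW^+$ by any $F\ge kW^+$, which is a convex constraint. The next lemma is the only place where the assumption $T>T^*$ is used.

\begin{lem}\label{inv}
Let $k>0$, $T>T^*$ and $\delta>0$. Let $B_E$ be the closed unit ball of a finite dimensional subspace $E\subset H$. There are continuous maps $S,\eta:B_E\to H$, with $\eta$ taking values in a finite dimensional space of loops, such that
\begin{equation}\label{res}
S(e)+k\K\big(S(e)^+\big)-\eta(e)=e+\varsigma(e),\qquad \|\varsigma(e)\|_H\le\delta .
\end{equation}
\end{lem}

\begin{proof}
We claim that the convex cone
\[
\mathcal C=\{W+\K F-\eta:\ W,F\in H,\ F\ge kW^+,\ \eta\text{ a loop}\}
\]
is dense in $H$. Otherwise some $h\ne0$ is nonnegative on $\mathcal C$. Then $h$ is orthogonal to all loops, so $\partial_\nu\psi_h=0$ on $\Gamma_0$ by Lemma \ref{prel}. Moreover, $\int_Q(hW+\psi_hF)\ge0$ whenever $F\ge kW^+$. For arbitrary $g\ge0$ take $(W,F)=(0,g)$, $(-g,0)$ and $(g,kg)$. This gives $\psi_h\ge0$ and $-k\psi_h\le h\le0$. Hence $P\psi_h=h=-a\psi_h$ with $0\le a\le k$, and $\psi_h$ is a barrier. This contradicts $T>T^*$.

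Let $(e_i)$ consist of an orthonormal basis of $E$ and its negatives, and put $\tau_i(e)=\langle e,e_i\rangle^+$. Then $e=\sum\tau_i(e)e_i$. Approximate each $e_i$ by an element $W_i+\K F_i-\eta_i$ of $\mathcal C$, and set
\[
W(e)=\sum\tau_i(e)W_i,\qquad \eta_0(e)=\sum\tau_i(e)\eta_i,\qquad g(e)=\frac1k\sum\tau_i(e)F_i-W(e)^+ .
\]
By convexity $g(e)\ge0$. If the approximations are close enough, then
\begin{equation}\label{relax}
\big\|W(e)+k\K\big(W(e)^++g(e)\big)-\eta_0(e)-e\big\|\le\delta/2\qquad(e\in B_E).
\end{equation}

Let $\delta'>0$. Since $g(B_E)$ is compact, there are nonnegative $g_1,\dots,g_n\in H$ and a continuous partition of unity $(\vartheta_j)$ on $B_E$ with $\|g(e)-\sum\vartheta_j(e)g_j\|\le\delta'$. By Proposition \ref{rect} and dominated convergence, we can choose loops $\zeta_1,\dots,\zeta_n$ one after another so that
\[
\|\K\zeta_j^+-\K g_j\|\le\delta',\qquad
\Big\|\min\Big(|\zeta_j|,\ \sum_i|W_i|+\sum_{l<j}|\zeta_l|\Big)\Big\|\le\frac{\delta'}{n}.
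\]
Put $\zeta(e)=\sum\vartheta_j(e)\zeta_j$, $S=W+\zeta$ and $\eta=\eta_0+\zeta$. Using \eqref{min} $n$ times, we find
\[
\Big\|S(e)^+-W(e)^+-\sum\vartheta_j(e)\zeta_j^+\Big\|\le\delta' .
\]
With \eqref{relax}, this gives $\|\varsigma(e)\|\le\delta/2+k(1+2\|\K\|)\delta'$, where $\|\K\|$ is the operator norm on $H$. It remains to take $\delta'$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\K$ is compact, there is an orthogonal projection $\Pi$ onto a finite dimensional space $E\subset H$ with $k\|(1-\Pi)\K\|\le1/2$. Fix $\delta>0$ with $(2+4k\|\K\|)\delta\le1$, and take $S$, $\eta$, $\varsigma$ from Lemma \ref{inv}. Let $B'=\{V\in E^\perp:\|V\|\le4\delta\}$. On $B_E\times B'$ define
\[
\mathcal A(e,V)=z_{\eta(e)}-k\Lc\big(0,(S(e)+V)^+,0,0\big)\in\PC ,
\]
and let $C_0$ be a bound for $\|\mathcal A\|$. Let $B''$ be the closed ball of radius $C_0+1$ in $\PC$.

Given $\rho$, a target $z^*$ and $R>0$, put
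\[
\mathcal D(y)=R^{-1}\Lc\big(\rho-\G(Ry),\ p+f(Ry),\ I(Ry),\ z^*\big),\qquad y\in B''.
\]
By $(\mathcal H_\varepsilon)$ we have $\|\mathcal D(y)\|\le C_1(C_0+1)\varepsilon+C_2/R$, where $C_1$ depends only on $\Lc$ and $C_2$ is independent of $R$. We take $\varepsilon$ small, independently of the data, and then $R$ large, so that $\|\mathcal D(y)\|\le1$ and $\|J\mathcal D(y)\|\le\delta$ on $B''$. Set
\[
\Theta=-\varsigma(e)-k\K\big[(S(e)+V)^+-S(e)^+\big]+J\mathcal D(y),
\]
\[
\mathcal T(e,V,y)=\big(\Pi\Theta,\ (1-\Pi)\Theta,\ \mathcal A(e,V)+\mathcal D(y)\big).
\]
We have
\[
\|\Pi\Theta\|\le(2+4k\|\K\|)\delta\le1,\qquad \|(1-\Pi)\Theta\|\le\delta+2\delta+\delta .
\]
Thus $\mathcal T$ maps the closed bounded convex set $B_E\times B'\times B''$ into itself. The terms of $\mathcal T$ that contain $\G$ have Lipschitz constant $O(\varepsilon)$, uniformly in $R$, so they form a contraction for small $\varepsilon$. The other terms are continuous and compact by Lemma \ref{prel}. By Darbo's theorem \cite{Da}, a self-map of such a set which is the sum of a contraction and a continuous compact map has a fixed point.

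At a fixed point we have $e+V=\Theta$. Together with \eqref{res}, this gives
\[
S(e)+V=\eta(e)-k\K\big((S(e)+V)^+\big)+J\mathcal D(y)=Jy .
\]
By positive homogeneity, $z=Ry$ satisfies
\[
z=Rz_{\eta(e)}+\Lc\big(\rho-\G(z),\ p+f(z)-k(Jz)^+,\ I(z),\ z^*\big).
\]
Hence $z$ solves \eqref{S}, with the sum of the moments of these two terms as its control, and $z(T)=z^*$.
\end{proof}

The waiting time comes from the difference between the two slopes of $w^+$, and it persists if the corner is smoothed.

\begin{cor}\label{jump}
Let $g:\Ra\to\Ra$ be globally Lipschitz, and suppose that $g(s)/s\to k_\pm$ as $s\to\pm\infty$. In case (B) or (P), consider
\[
w''+cw'+d\Delta^2w+g(w)=p
\]
with the boundary conditions of \eqref{sys} and a prescribed initial state. If $k_+=k_-$, this system is exactly controllable in every time. If $k_+\ne k_-$, it is not approximately controllable in any sufficiently small time.
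\end{cor}

\begin{proof}
Take $d=1$. Changing $w$ to $-w$ if necessary, assume $k:=k_+-k_-\ge0$. The equation takes the form \eqref{S} with $\gamma=c^2/4-k_-$, $I=0$, $\G=0$, and $|f|\le\varepsilon|v|+C_\varepsilon$ pointwise for every $\varepsilon>0$.

If $k=0$, then \eqref{res} holds for every $T$ with $S(e)=e$ and $\eta=0$, and the preceding proof applies. If $k>0$, take a barrier for the parameters $(\gamma-k/3,k/3)$. It solves $P\psi+a\psi=0$ with $k/3\le a\le2k/3$. Then $av-kv^++f\le-k|v|/3+f\le C$, and \eqref{drift} confines the final states to a half-space.
\end{proof}

\section{The minimal time for the bridge}

In this section we consider case (B). Recall that $\beta\in(\pi,3\pi/2)$ solves $\tan\beta=\tanh\beta$.

\begin{teo}\label{time}
{\rm(a)} If $\gamma<\beta^4$, then $T^*<\pi/\sqrt{\beta^4-\gamma}$ for all $k>0$, and $T^*$ tends to this bound as $k\to\infty$.

{\rm(b)} If $\gamma>\beta^4$, then $T^*=\infty$ for all large $k$.

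{\rm(c)} For each $\gamma$ there are $c_1,c_2>0$ such that, for all small $k>0$,
\[
\frac{c_1}{\log(1/k)}\le T^*\le\frac{c_2}{\log(1/k)} .
\]
\end{teo}

\begin{proof}
(a), (b). The function
\[
\Phi(x)=\sin\beta x-\frac{\sin\beta}{\sinh\beta}\sinh\beta x
\]
satisfies $\Phi^{(4)}=\beta^4\Phi$ and $\Phi(0)=\Phi_{xx}(0)=\Phi(1)=\Phi_x(1)=0$. Since $\sin\beta<0$, it is positive on $(0,\pi/\beta]$, and $\Phi_{xx}>0$ on $[\pi/\beta,1]$. So it is positive on $(0,1)$. Thus \eqref{Phi} holds with $\Lambda=\beta^4$, and the proof of Theorem \ref{Tstar} gives the upper bound in (a).

Now fix $\mu>\beta^4$. We shall find $\Psi\in W^{4,\infty}(0,1)$, positive in $(0,1)$, equal to $\Phi$ near $x=0$ and to a multiple of $(1-x)^3$ near $x=1$, such that
\begin{equation}\label{aPsi}
a:=\mu-\Psi^{(4)}/\Psi\quad\text{is nonnegative and bounded.}
\end{equation}
This suffices. If $\gamma<\beta^4$ and $T<\pi/\sqrt{\beta^4-\gamma}$, take $\mu=\gamma+\pi^2/T^2$. Then $\sin(\pi t/T)\Psi$ is a barrier on $[0,T]$ for all $k\ge\|a\|_\infty$. If $\gamma>\beta^4$, take $\mu=\gamma$. Then $\Psi$ is a stationary barrier for such $k$.

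For the construction we regard all functions as functions of $y=1-x$. Then $\Phi=Ay^2+By^3+O(y^6)$ with $A>0$. Choose $q$ with $q(0)=q'(0)=0$ such that $q''$ is smooth and concave on $[0,\infty)$, equal to $4y$ near $0$, and equal to $2$ for $y\ge1$. Then $q^{(4)}\le0$ and $q\ge\frac13\min(y^3,y^2)$. Let $\vartheta$ be smooth, equal to $1$ for $y\le1/3$ and to $0$ for $y\ge2/3$. For small $\delta>0$ put
\[
q_\delta(y)=\delta^4q(y/\delta^2),\qquad R_\delta(y)=\frac{\beta^4}{6}\int_0^{\min(y,\delta)}(y-s)^3\Phi(s)\,ds,
\]
\[
\Psi=\Phi-\vartheta\,\big[R_\delta+A(y^2-q_\delta)\big].
\]
For $0<y\le\delta$, Taylor's formula gives $\Psi=Aq_\delta+By^3$. This is positive for small $\delta$, because $q_\delta\ge y^3/(3\delta)$ there. On the same interval, $\Psi^{(4)}=Aq_\delta^{(4)}$ is nonpositive and vanishes near $y=0$.

For $y\ge\delta$, the function $R_\delta$ is a cubic polynomial with coefficients $O(\delta^3)$, and $|R_\delta|\le C\delta^3y^3$. Also $y^2-q_\delta=A_1\delta^2y+A_0\delta^4$ with fixed constants $A_0,A_1$. Hence $\Psi=(1+O(\delta))\Phi$ and $\Psi^{(4)}=(\beta^4+O(\delta))\Phi$ on $(\delta,1)$. This proves \eqref{aPsi} for small $\delta$.

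(c) Let $k\le1$ and $T=\min(T^*,1)$. By \eqref{bar} and Theorem \ref{lin} we have $1\le Cke^{C/T}$, which gives the upper bound.

For the lower bound, let $\mu=k/2-\gamma$, $L=\partial_x^4+\mu$ and $0<\tau<1$. Constants below depend only on $\gamma$. Put $\Psi_0=x$ for $x<1/2$ and $\Psi_0=(1-x)^3$ for $x>1/2$, and let
\[
\theta(x)=\frac1{\sqrt{\pi\tau}}\int_{-\infty}^{x-1/2}e^{-y^2/\tau}dy,\qquad \Psi=(1-\theta)\,x+\theta\,(1-x)^3 .
\]
Cram\'er's bound $|H_n(y)|\le C\,2^{n/2}\sqrt{n!}\,e^{y^2/2}$ for the Hermite polynomials, together with $\sqrt{(4j)!}\le4^j(2j)!$, gives
\[
|\partial_x^iL^j(\Psi-\Psi_0)|\le C^{j+1}(2j)!\,\tau^{-2j-i/2}e^{-(x-1/2)^2/(2\tau)}
\]
for $j\ge0$, $0\le i\le4$ and $x\in[0,1]\setminus\{1/2\}$. At these points we also have $L^j\Psi_0=\mu^j\Psi_0$. So, if $c_0$ is a small constant and $0\le t\le c_0\tau$, the functions
\[
\varphi=\sum_{j\ge0}\frac{(-1)^jt^{2j}}{(2j)!}L^j\Psi,\qquad \varphi_0=\cos(t\sqrt\mu)\,\Psi_0
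\]
are annihilated by $P+k/2=\partial_t^2+L$, the first on $[0,1]$ and the second for $x\ne1/2$. They differ from $\Psi$ and $\Psi_0$ by at most $1/128$, and $\varphi_0\ge0$. For $|x-1/2|\ge1/6$, the difference $\varphi-\varphi_0$ and its first three $x$-derivatives are $O(e^{-1/(100\tau)})$.

Take $\vartheta\in C_c^\infty(1/4,3/4)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[1/3,2/3]$. Set $\psi=\vartheta\varphi+(1-\vartheta)\varphi_0$. This function is nonnegative, hinged, and satisfies $\psi_x(t,1)=0$. On $[1/4,3/4]$ we have $\Psi,\Psi_0\ge1/64$, hence $\psi\ge1/128$. Therefore
\[
|(P+k/2)\psi|=\big|[\partial_x^4,\vartheta](\varphi-\varphi_0)\big|\le Ce^{-1/(100\tau)}\psi .
\]
For $\tau=1/(200\log(1/k))$ and small $k$, the right side is $Ck^2\psi\le\frac k2\psi$. So $\psi$ is a barrier on $[0,c_0\tau]$.
\end{proof}

Restoring the original unit of time gives the formulas in the introduction.

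\section{Conclusions and remarks}

One bending moment steers the Lazer--McKenna bridge between any two states exactly when $T>T^*$. If $c^2<4d\beta^4$, the time $T_\infty$ suffices for cables of every stiffness, and no shorter time does. If $c^2>4d\beta^4$, sufficiently stiff cables prevent controllability in every time. Thus the robustness found in \cite{ZL} for distributed controls extends to a boundary moment, under $(\mathcal H_\varepsilon)$, but only after a waiting time created by the cables.

Our perturbations are defined on $H^1_0\times H^{-1}$, the natural space for square integrable moments. Unlike those of \cite{ZL}, they therefore do not include pointwise nonlinear functions of the velocity. The argument also gives no explicit bound on the cost of the control. It would be interesting to determine this cost as $T\downarrow T^*$, and to extend Proposition \ref{rect} to plates controlled on only a part of the boundary.

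\end{document}
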